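\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FNR}{\operatorname{FNR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{False Discovery Rate control without $p$-values\\ over a continuum of null hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
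\maketitle

\begin{abstract}
We test the hypotheses ``$f(t)\le 0$'' at all points of the $d$-dimensional torus, in Gaussian white noise, knowing only a bound $\|\nabla f\|_q\le L$ with $1\le q<\infty$. If $q<d$ or $q=d\ge2$, no test of a single hypothesis has power above its level. Every step-up procedure covered by the theorem of Blanchard, Delattre and Roquain then rejects a positive volume with probability at most $\alpha$, however strong the signal. We show that useful control of the false discovery rate (FDR) is nevertheless possible. For every $d$ and $q$ we construct a procedure that controls the FDR at all noise levels. We also compute the limit of the minimax proportion of the set $\{f\ge\rho\}$ that is missed, when the volume guaranteed for this set tends to zero but remains large compared with the statistical resolution. The limit is a truncated power law whose constant is the best constant of a weak-type Gagliardo--Nirenberg inequality; for total variation it is the isoperimetric constant. In the same regime and for $q\ge2$, we find the exact order of the factor by which $L$ can be overstated with no loss of limiting power.

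\medskip\noindent
\emph{Keywords:} continuous testing; false discovery rate; Gagliardo--Nirenberg inequality; minimax lower bound; total variation.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Locating the region where a noisy curve or image is positive is a multiple testing problem with one null hypothesis per point. Blanchard, Delattre and Roquain \cite{BDR} gave a general treatment of such problems. They measure errors by volume, and prove that step-up procedures in the style of Benjamini and Hochberg \cite{BH} control the resulting false discovery rate (FDR). Their standing assumption is that each single hypothesis comes with a $p$-value. In their white noise example, this $p$-value is built from a known bound on the oscillation of the signal around each point. They leave the study of power open, and point out that the single tests have very little room to adapt to the regularity of the signal \cite[Section~6.2]{BDR}.

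A bound that holds around every point is a strong requirement. An image with sharp edges has a huge Lipschitz constant, although its total variation is moderate. This raises two questions when only an integral bound on the gradient is known. How much is lost by passing through single tests? And how much can an arbitrary FDR-controlling procedure discover?

\subsection{Contribution and presentation of this work}

We work in the white noise model with noise level $n^{-1/2}$ on the $d$-dimensional torus, under the constraint $\|\nabla f\|_q\le L$, $1\le q<\infty$. There are three results.

First, passing through $p$-values can lose everything. For $q<d$ or $q=d\ge2$, the procedures of \cite{BDR} reject a positive volume with probability at most $\alpha$, for every signal and every choice of $p$-values (Theorem~\ref{thm:p}). This includes planar images under a total variation bound. For $q>d$ they can lose a power of $n$.

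Second, we determine the best asymptotic power of arbitrary procedures (Theorem~\ref{thm:main}). Suppose that $\{f\ge\rho\}$ has volume at least $v$. Assume that $v\to0$, that $v$ is large compared with the volume of a barely detectable bump, and that $\rho$ is of the critical order; see condition \eqref{regime} below. Then the minimax proportion of $\{f\ge\rho\}$ missed under FDR control at level $\alpha$ is
\begin{equation}\label{intro}
(1-\alpha)\min\Bigl\{1,\ \frac{\kappa L^q}{v\,\rho^{q(1+2/d)}}\Bigl(\frac{2\log(1/v)}{n}\Bigr)^{q/d}\Bigr\}+o(1),
\end{equation}
where $\kappa$ is the best constant in a weak-type Gagliardo--Nirenberg inequality. The factor $1-\alpha$ only reflects the option of rejecting everything with probability $\alpha$. Apart from this factor, \eqref{intro} is attained by a non-randomized procedure that uses neither $\rho$ nor $v$, and whose FDR is at most $\alpha$ for every $n$.

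Third, the bound $L$ need only be known roughly. In the same regime and for $q\ge2$, formula \eqref{intro} is unchanged if the FDR must be controlled over a much larger ball. We find the order of the radius at which this stops being true. Beyond that order, no procedure is asymptotically better, in the minimax sense, than one that ignores the data (Theorem~\ref{thm:adapt}).

Sections~\ref{sec:setting} and~\ref{sec:tools} introduce the model, the constant $\kappa$ and the procedure. Section~\ref{sec:results} states the results and applies them to two examples. They are proved in Section~\ref{sec:proofs}, and their limitations are discussed in Section~\ref{sec:disc}. An analytic lemma is deferred to the Appendix.

\subsection{Relationship to earlier results}

\textit{Minimax multiple testing}. In the sparse Gaussian sequence model, the boundary for discovery was studied by Arias-Castro and Chen \cite{AC} and determined sharply by Abraham, Castillo and Roquain \cite{ACR}. There, a suitably tuned Benjamini--Hochberg procedure is optimal, and the risk drops from one to zero within a relatively negligible range of signal strengths. Neither feature survives here. The lower bound in \eqref{intro} uses a sparse prior of the kind familiar from this literature, combined with an optimization over the shape of the signal.

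\textit{Non-parametric inference}. Exact constants for detection over H\"older classes were obtained by Lepski and Tsybakov \cite{LT} and D\"umbgen and Spokoiny \cite{DS}. Reeve, Cannings and Samworth \cite{RCS} give minimax rates for selecting part of a superlevel set of a H\"older function with family-wise error control. In all these classes, the value at a point can be estimated. Our first result combines the two-point argument behind the impossibility theorem of Low \cite{Low} with the classical fact that points can have zero capacity \cite{EG}.

Estimation in integral norms remains possible under a total variation bound; see del \'Alamo, Li and Munk \cite{ALM}. Together with Markov's inequality, such results already suggest that some discoveries can be made. They do not give the constant in \eqref{intro} or a lower bound under FDR control, and we are not aware of earlier results that do.

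\textit{Validity on average}. Cai, Low and Ma \cite{CLM} showed that confidence bands which cover a H\"older function at most points can adapt over a limited range of smoothness. Armstrong \cite{Arm} proved that some step-up procedures tolerate tests which are valid only on average over the hypotheses, and suggested that this could improve power in non-parametric problems. Our results show that abandoning pointwise validity can be necessary, and they quantify the gain. Theorem~\ref{thm:adapt} is close in spirit to \cite{CLM}. Its proof borrows the risk estimation step of Robins and van der Vaart \cite{RV} and the mixture method of Ingster \cite{Ing}.

\section{Setting}\label{sec:setting}

\subsection{Mathematical framework}

Fix $d\ge1$, $q\in[1,\infty)$ and $\alpha\in(0,1)$. Let $\T=\R^d/\mathbb{Z}^d$, let $\Lambda$ denote Lebesgue measure, and let $\omega_d$ be the volume of the Euclidean unit ball. We observe
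\[
X(g)=\int_\T fg\,d\Lambda+n^{-1/2}W(g),\qquad g\in L^2(\T),
\]
where $W$ is a standard Gaussian white noise. The signal belongs to
\[
\cF(L)=\{f:\T\to\R\ \text{Lipschitz},\ \|\nabla f\|_q\le L\},\qquad L>0.
\]
No bound on the Lipschitz constant is assumed; continuity serves to define the hypotheses $H_t$: ``$f(t)\le0$''. We write $\cH_0(f)=\{f\le0\}$.

A \emph{procedure} is a random set $R\subset\T$ with jointly measurable indicator. It is a function of $X$ and possibly of an independent auxiliary variable. With the convention $0/0=0$,
\[
\FDP(R,f)=\frac{\Lambda(R\cap\cH_0(f))}{\Lambda(R)},\qquad \FDR(R,f)=\E_f\FDP(R,f).
\]
By Pinsker's inequality, for every event $E$ determined by $X$ and the auxiliary variable,
\begin{equation}\label{tv}
|\P_f(E)-\P_g(E)|\le\sqrt n\,\|f-g\|_2 .
\end{equation}

\subsection{Procedures based on a $p$-value process}

A $p$-value process on $\cF(L)$ is a jointly measurable family of $[0,1]$-valued statistics $(p_t)_{t\in\T}$ such that $\P_f(p_t\le u)\le u$ for all $f\in\cF(L)$, $t\in\cH_0(f)$ and $u\ge0$.

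\begin{definition}[$p$-value procedure]\label{def:p}
Given such a process, a probability density $\pi$ on $\T$ and a shape function $\beta$, let
\[
R=\{t:p_t\le\alpha\pi(t)\beta(\hat r)\},\qquad
\hat r=\max\bigl\{r\ge0:\Lambda\{t:p_t\le\alpha\pi(t)\beta(r)\}\ge r\bigr\}.
\]
We call $R$ a \emph{$p$-value procedure} on $\cF(L)$ in either of two cases.
\begin{enumerate}
\item $\beta(r)=r$, and for each $f\in\cF(L)$ the process is finite dimensional weak PRDS on $\cH_0(f)$. This means that $u\mapsto\P_f((p_s)_{s\in I}\in C\mid p_t\le u)$ is non-decreasing where defined, for every finite $I\subset\T$, every $t\in I\cap\cH_0(f)$ and every measurable non-decreasing $C\subset[0,1]^I$.
\item $\beta(r)=\int_0^ru\,d\nu(u)$ for a probability distribution $\nu$ on $(0,\infty)$.
\end{enumerate}
\end{definition}

Theorem~4.1 of \cite{BDR} implies that the FDR is at most $\alpha$ in both cases. That theorem holds in any model and for any measurable set of true hypotheses, provided the above conditions hold on that set.

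\subsection{Power and asymptotic regime}

For $\rho>0$, let $S_\rho(f)=\{f\ge\rho\}$. We measure lack of power by the false negative rate
\[
\FNR(R,f)=\frac{\E_f\Lambda(S_\rho(f)\setminus R)}{\Lambda(S_\rho(f))}.
\]
For $v\in(0,1)$ and $\bar L\ge L$, the minimax risk is
\[
\cM(L,\bar L)=\inf_R\ \sup\bigl\{\FNR(R,f):f\in\cF(L),\ \Lambda(S_\rho(f))\ge v\bigr\},
\]
where the infimum is over all procedures with $\FDR(R,f)\le\alpha$ for every $f\in\cF(\bar L)$. Put
\begin{equation}\label{scales}
\gamma=q\Bigl(1+\frac2d\Bigr),\qquad\lambda=\log\frac1v,\qquad
h=\Bigl(\frac{2\lambda v^{2/q}}{nL^2}\Bigr)^{1/(d+2)},\qquad\rho_*=Lhv^{-1/q}.
\end{equation}
The resolution $h$ and the critical height $\rho_*$ satisfy
\begin{equation}\label{ident}
n\rho_*^2h^d=2\lambda,\qquad L^q(2\lambda/n)^{q/d}=v\rho_*^\gamma .
\end{equation}
Limits are taken along arbitrary sequences of parameters $(n,L,\rho,v)$ such that
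\begin{equation}\label{regime}\tag{A}
v\to0,\qquad h^d/v\to0,\qquad\rho/\rho_*\to x\in(0,\infty).
\end{equation}
For example, the first two conditions hold if $L$ is fixed, $n\to\infty$, and either $v=1/\log n$ or $v=n^{-c}$ with $0<c<d/(d+2)$. We write $\asymp$ for equality up to bounded factors.

\section{Main concepts and tools}\label{sec:tools}

\subsection{The Gagliardo--Nirenberg constant}

Let $g$ range over the non-zero, non-negative, compactly supported Lipschitz functions on $\R^d$, and define
\begin{equation}\label{kappa}
\kappa=\sup_g\frac{\Lambda\{g\ge1\}}{\|\nabla g\|_q^q\,\|g\|_2^{2q/d}} .
\end{equation}
The ratio is invariant under dilations of space. The supremum is finite by Markov's inequality and the Gagliardo--Nirenberg inequality $\|g\|_\gamma^\gamma\le C\|\nabla g\|_q^q\|g\|_2^{2q/d}$ \cite{Nir}. Moreover,
\begin{equation}\label{iso}
\kappa=\bigl(d\,\omega_d^{1/d}\bigr)^{-1}\qquad\text{if }q=1.
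\end{equation}
Indeed, let $V=\Lambda\{g\ge1\}>0$. The coarea formula and the isoperimetric inequality give $\|\nabla g\|_1\ge d\omega_d^{1/d}V^{1-1/d}$, and clearly $\|g\|_2^{2/d}\ge V^{1/d}$. Both bounds are attained in the limit by radial approximations of the indicator of a ball.

Informally, a bump can hide in the noise when its squared $L^2$ norm is below $2\lambda/n$. The constant $\kappa$ measures how much of $\{f\ge\rho\}$ can be hidden per unit of gradient. The upper bound needs this statement for signals that are not sums of separate bumps. It is supplied by the following lemma, proved in the Appendix.

\begin{lemma}[Localization]\label{lem:loc}
For every $\eps>0$ there is $s_0=s_0(\eps,d,q)$ with the following property. Let $f$ be Lipschitz on $\T$, and let $\rho,J>0$ and $s\in(0,1/2)$ satisfy $s(\rho^2/J)^{1/d}\ge s_0$. Then
\[
\Lambda\Bigl\{t:f(t)\ge\rho,\ \int_{t+[-s,s]^d}(f_+\wedge\rho)^2\le J\Bigr\}
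\le(1+\eps)\,\kappa\,\|\nabla f\|_q^q\,J^{q/d}\rho^{-\gamma}.
\]
\end{lemma}

We also use two elementary inequalities. If $c$ is a cube of side $b$ and $f_c$ is the mean of $f$ on $c$, then
\begin{equation}\label{poinc}
\|f-f_c\|_{L^q(c)}\le d\,b\,\|\nabla f\|_{L^q(c)},\qquad
\|f(\cdot+u)-f\|_q\le|u|\,\|\nabla f\|_q .
\end{equation}
The first follows by averaging over one coordinate at a time, and the second by integrating along segments.

\subsection{Two-threshold procedures}

Fix $n,L,v$ and an integer $A\ge1$. With $\lambda$ and $h$ as in \eqref{scales}, put
\begin{gather*}
b=1/\lceil A^{2d+1}/h\rceil,\qquad m=A^{2d+2},\qquad M=(2m+1)^d,\\
y=\sqrt{2\lambda}\,A^{-d(2d+3)/2},\qquad z=\sqrt{2\lambda+y^2}+(2y+1)\sqrt M,\qquad\tau=y/\sqrt{nb^d}.
\end{gather*}
Partition $\T$ into cubes of side $b$, called \emph{cells}, and let $\bar f$ equal $f_c$ on each cell $c$. The statistics $Z_c=(n/b^d)^{1/2}X(\ind_c)$ are independent, with laws $\cN(\mu_c,1)$, where $\mu_c=\sqrt{nb^d}f_c$. Thus $f_c=\tau$ corresponds to $\mu_c=y$. Let $N(c)$ be the set of cells $c+bj$, $j\in\{-m,\dots,m\}^d$.

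\begin{definition}[Two-threshold set]
The set $D=D(n,L,v,A)$ is the union of the cells $c$ such that
\[
\sum_{c'\in N(c)}(Z_{c'})_+^2\ge z^2\qquad\text{and}\qquad Z_c\ge2y .
\]
\end{definition}

The first condition pays for multiplicity by detecting some positive signal nearby. The second, which has a much lower threshold, locates that signal. Pooling neighbouring statistics is reminiscent of block thresholding \cite{CS}. The errors of $D$ will be bounded by
\[
B=(dA^{-d-1})^qv,\qquad B'=e^{-y^2/2}(v+Mm^qB).
\]

\begin{definition}[Aggregated procedure]\label{def:R}
Let $a=1/(2d(2d+3))$. For $k\ge1$, let $D_k,B_k,B_k'$ correspond to $v=e^{-k}$ and $A=\lfloor k^a\rfloor$. Set
\[
w_k=\frac{4B_k+2k(k+1)B_k'}{\alpha},\qquad
\widehat R=\bigcup\{D_k:k\ge1,\ \Lambda(D_k)\ge w_k\}.
\]
\end{definition}

The procedure $\widehat R$ is not randomized, and its definition involves only $n,L,d,q$ and $\alpha$.

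\section{Power under FDR control}\label{sec:results}

\subsection{Main results}

\begin{theorem}[Limits of $p$-values]\label{thm:p}
Let $n,L>0$ and let $R$ be a $p$-value procedure on $\cF(L)$.
\begin{enumerate}
\item Suppose $q<d$ or $q=d\ge2$. Then every test of $H_t$ with level $u$ on $\cF(L)$ has power at most $u$ at every $f\in\cF(L)$. Moreover,
\[
\P_f(\Lambda(R)>0)\le\alpha\qquad\text{for all }f\in\cF(L).
\]
\item Suppose $q>d$. Let $f\equiv\rho>0$, and assume that $r=(\omega_d^{1/q}\rho/L)^{q/(q-d)}<1/2$. Then
\[
\FNR(R,f)\ge1-\alpha-\rho\sqrt{n\omega_dr^d}.
\]
For fixed $L$, the last term tends to zero if $n\to\infty$ and $\rho=o\bigl(n^{-(q-d)/(2(q-d)+dq)}\bigr)$.
\end{enumerate}
\end{theorem}

Part 1 also rules out useful family-wise error control, since such control makes $\ind\{t\in R\}$ a test of level $\alpha$ for each $t$. The FDR behaves differently.

\begin{theorem}[Exact minimax risk]\label{thm:main}
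Let $d\ge1$, $1\le q<\infty$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item For all $n,L>0$ and all $f\in\cF(L)$, we have $\FDR(\widehat R,f)\le\alpha$.
\item Under \eqref{regime}, uniformly over $f\in\cF(L)$ with $\Lambda(S_\rho(f))\ge v$,
\[
\FNR(\widehat R,f)\le\kappa x^{-\gamma}\bigl(\|\nabla f\|_q/L\bigr)^q+o(1).
\]
\item Under \eqref{regime}, $\cM(L,L)\to(1-\alpha)\min(1,\kappa x^{-\gamma})$.
\end{enumerate}
\end{theorem}

Since $x^{-\gamma}$ is proportional to $L^q$, the leading term in part 2 depends on the actual gradient of $f$ and not on the assumed bound. One may therefore ask how large the assumed bound can be. The answer involves
\[
\Gamma=(\lambda^2v/h^d)^{1/d},
\]
which tends to infinity under \eqref{regime}.

\begin{theorem}[Overstating the bound]\label{thm:adapt}
Assume \eqref{regime} and let $\bar L\ge L$.
\begin{enumerate}
\item If $q\ge2$ and $\bar L/(L\Gamma)\to0$, then $\cM(L,\bar L)\to(1-\alpha)\min(1,\kappa x^{-\gamma})$.
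\item If $q\ge1$ and $\bar L/(L\Gamma)\to\infty$, then $\cM(L,\bar L)\to1-\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Applications}

\subsubsection{Planar images with a total variation bound}

For $d=2$ and $q=1$ we have $\gamma=2$, and $\kappa=1/(2\sqrt\pi)$ by \eqref{iso}. By \eqref{ident}, $\rho_*^2=L\sqrt{2\lambda/n}/v$ and $h^2/v=\sqrt{2\lambda/n}/L$. Theorems~\ref{thm:p} and~\ref{thm:main} give the following.

\begin{corollary}
Let $d=2$ and $q=1$. Every $p$-value procedure on $\cF(L)$ has $\FNR\ge1-\alpha$ at every $f\in\cF(L)$ with $\Lambda(S_\rho(f))>0$. On the other hand, suppose that $v\to0$, $\log(1/v)=o(nL^2)$ and
\[
\frac{L}{\rho^2v}\sqrt{\frac{\log(1/v)}{2\pi n}}\to\theta\in(0,\infty).
\]
Then $\cM(L,L)\to(1-\alpha)\min(1,\theta)$.
\end{corollary}

\subsubsection{Curves with a square integrable derivative}

Take $d=1$, $q=2$, a fixed $L$ and $v=1/\log n$. Then $\rho_*=n^{-1/3+o(1)}$ and $\Gamma=n^{1/3+o(1)}$. By Theorem~\ref{thm:p}, $p$-value procedures have asymptotic power at most $\alpha$ against constant signals of height $o(n^{-1/4})$. By Theorem~\ref{thm:main}, $\widehat R$ finds most of $\{f\ge\rho\}$ when this set has volume at least $v$ and $\rho$ is a large multiple of $\rho_*$. By Theorem~\ref{thm:adapt}, the limiting minimax risk is the same if the FDR must be controlled on $\cF(n^cL)$, for any fixed $0<c<1/3$. For $c>1/3$ it equals $1-\alpha$.

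\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:p}}

For part 1, let $\psi_r(u)=(1-|u|/r)_+$ if $q<d$, and
\[
\psi_r(u)=\min\bigl\{1,(\log(r/|u|))_+/\log(1/r)\bigr\}\qquad\text{if }q=d\ge2.
\]
These functions are Lipschitz, $\psi_r(0)=1$, and $\|\psi_r\|_2\to0$ as $r\to0$. The quantity $\|\nabla\psi_r\|_q^q$ equals $\omega_dr^{d-q}$ in the first case and $d\omega_d(\log(1/r))^{1-d}$ in the second, so it also tends to zero. Given $f\in\cF(L)$ and $t\in\T$, put
\[
f_r=(1-\eps_r)f-|f(t)|\,\psi_r(\cdot-t),\qquad\eps_r=|f(t)|\,\|\nabla\psi_r\|_q/L .
\]
For small $r$ we have $f_r\in\cF(L)$ and $f_r(t)\le0$. Also $f_r\to f$ in $L^2$, so $\P_{f_r}(E)\to\P_f(E)$ for every event $E$, by \eqref{tv}. This proves the claim about single tests. In particular, $\P_f(p_t\le u)\le u$ for all $t$ and $u$.

In case 1 of Definition~\ref{def:p}, the inequalities between conditional probabilities that define weak PRDS at $t$ hold under $\P_{f_r}$. They pass to the limit whenever the conditioning events have positive $\P_f$-probability. So under $\P_f$ the process is finite dimensional weak PRDS on all of $\T$.

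In both cases, we can therefore apply Theorem~4.1 of \cite{BDR} to the model $\{\P_f\}$ with all hypotheses declared true. The FDR in that model is $\P_f(\Lambda(R)>0)$, which is thus at most $\alpha$.

For part 2, fix $t$ and let $g(u)=\rho\min(1,|u-t|/r)$. Then $g(t)=0$, $\|\nabla g\|_q=L$ and $\|f-g\|_2^2\le\rho^2\omega_dr^d$. Since $\beta(\hat r)\le\hat r\le1$, inequality \eqref{tv} gives
\[
\P_f(t\in R)\le\P_f(p_t\le\alpha\pi(t))\le\alpha\pi(t)+\rho\sqrt{n\omega_dr^d}.
\]
Integrating over $t\in\T=S_\rho(f)$ completes the proof.\qed

\subsection{The aggregated procedure controls the FDR}

\begin{proposition}\label{prop:false}
For all $n,L,v,A$ and all $f\in\cF(L)$,
\[
\Lambda\{|f-\bar f|>\tau\}\le(d\,bL/\tau)^q\le B,\qquad
\E_f\Lambda(D\cap\{\bar f\le\tau\})\le B'.
\]
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{poinc} and Markov's inequality. We have $b\le hA^{-2d-1}$, and hence $\tau\ge\rho_*A^{-d}$ by \eqref{ident}. Since $Lh/\rho_*=v^{1/q}$, the second inequality follows.

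Consider now the cells with $f_c\le\tau$. Call such a cell \emph{exposed} if $f_{c'}>2\tau$ for some $c'\in N(c)$. For each $j\in\{-m,\dots,m\}^d$, Jensen's inequality and \eqref{poinc} give $\|\bar f(\cdot+bj)-\bar f\|_q\le d\,mbL$. By Markov's inequality, the exposed cells have total volume at most $M(d\,mbL/\tau)^q\le Mm^qB$. Each has $\mu_c\le y$, so it is included in $D$ with probability at most $\P_f(Z_c\ge2y)\le e^{-y^2/2}$.

If $c$ is not exposed, then $\mu_{c'}\le2y$ throughout $N(c)$. For vectors indexed by $N(c)$, this gives $|Z_+|\le2y\sqrt M+|Z-\mu|$. Gaussian concentration yields $\P_f(|Z-\mu|\ge\sqrt M+u)\le e^{-u^2/2}$ for $u\ge0$. Taking $u=\sqrt{2\lambda+y^2}$, we see that $c$ is included with probability at most $ve^{-y^2/2}$. These cells have total volume at most $1$. Adding the two contributions gives $B'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
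Let $K=\{k:\Lambda(D_k)\ge w_k\}$. If $K$ is empty, the FDP is zero; otherwise let $k_0=\min K$. Write $V_k=\Lambda(D_k\cap\{\bar f_k\le\tau_k\})$, where $\bar f_k$ and $\tau_k$ refer to the partition of index $k$. A point with $f\le0$ and $\bar f_k>\tau_k$ satisfies $|f-\bar f_k|>\tau_k$. Hence $\Lambda(D_k\cap\cH_0(f))\le B_k+V_k$.

We have $\Lambda(\widehat R)\ge w_k$ for all $k\in K$. Also $B_{k+1}\le B_k/e$, so that $\sum_{k\ge k_0}B_k\le2B_{k_0}$. Therefore
\[
\FDP(\widehat R,f)\le\frac{2B_{k_0}}{w_{k_0}}+\sum_{k\ge1}\frac{V_k}{w_k}
\le\frac\alpha2+\frac\alpha2\sum_{k\ge1}\frac{V_k}{k(k+1)B_k'} .
\]
By Proposition~\ref{prop:false}, the expectation of the right-hand side is at most $\alpha$.
\end{proof}

\subsection{Volume missed by a two-threshold set}

In this subsection we assume
\begin{equation}\label{cond}
v\to0,\qquad h^d/v\to0,\qquad\rho\asymp\rho_*,\qquad A\to\infty,\qquad A\le\lambda^a .
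\end{equation}
Then $Ah\to0$, because $h\le v^{1/d}$ eventually. Also $My^2\le2\cdot3^d\lambda A^{-d}=o(\lambda)$. It follows from the definitions that
\begin{equation}\label{asym}
b\sim hA^{-2d-1},\qquad\tau\sim\rho_*A^{-d},\qquad y^2\ge2\sqrt\lambda,\qquad z\sim\sqrt{2\lambda}.
\end{equation}
Moreover $B=o(v)$, and $\lambda^CB'=o(v)$ for every fixed $C$.

\begin{proposition}\label{prop:miss}
Under \eqref{cond}, uniformly over $f\in\cF(L)$ and with $S=S_\rho(f)$,
\[
\E_f\Lambda(S\setminus D)\le\kappa\|\nabla f\|_q^q(2\lambda/n)^{q/d}\rho^{-\gamma}+o(v+\Lambda(S)).
\]
\end{proposition}

\begin{proof}
Fix $\eps>0$. Put $s=mb$, $Q_t=t+[-s,s]^d$ and $J=(1+3\eps)^2\,2\lambda/n$. Then $s\le Ah\to0$ and $s(\rho^2/J)^{1/d}\asymp A\to\infty$. Let $U$ be the set in Lemma~\ref{lem:loc}. Eventually,
\begin{equation}\label{U}
\Lambda(U)\le(1+\eps)(1+3\eps)^{2q/d}\,\kappa\|\nabla f\|_q^q(2\lambda/n)^{q/d}\rho^{-\gamma}.
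\end{equation}
Define also
\[
U'=\{|f-\bar f|>\tau\},\qquad U''=\{t:\Lambda(U'\cap Q_t)>A^{-1/2}h^d\}.
\]
Proposition~\ref{prop:false} gives $\Lambda(U')\le B=o(v)$. By Fubini's theorem and Markov's inequality,
\[
\Lambda(U'')\le(2s)^dBA^{1/2}h^{-d}\le2^dd^qA^{-1/2}v=o(v).
\]

Let $t\in S\setminus(U\cup U'\cup U'')$, and let $c$ be its cell. Eventually $f_c\ge\rho-\tau\ge3\tau$, so that $\P_f(Z_c<2y)\le e^{-y^2/2}$. Next, $f_+\wedge\rho\le\bar f_++(\rho\wedge|f-\bar f|)$ pointwise, and
\[
\int_{Q_t}(\rho\wedge|f-\bar f|)^2\le\tau^2(2s)^d+\rho^2A^{-1/2}h^d=o(\rho_*^2h^d)=o(\lambda/n).
\]
The cells of $N(c)$ cover $Q_t$, and $t\notin U$. For vectors indexed by $N(c)$, we therefore have, eventually,
\[
|\mu_+|\ge\sqrt n\,\|\bar f_+\|_{L^2(Q_t)}\ge\sqrt{nJ}-o(\sqrt\lambda)\ge(1+2\eps)\sqrt{2\lambda}.
\]
Now $|Z_+|\ge\langle Z,\mu_+\rangle/|\mu_+|$, and the right-hand side has law $\cN(|\mu_+|,1)$. Since $z\le(1+\eps)\sqrt{2\lambda}$ eventually, $\P_f(|Z_+|<z)\le e^{-\eps^2\lambda}$.

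Thus $\P_f(t\notin D)\to0$, uniformly in such $t$ and in $f$. Integrating over $S$ gives
\[
\E_f\Lambda(S\setminus D)\le\Lambda(U)+o(v+\Lambda(S)).
\]
The right-hand side of \eqref{U} is $O(v)$ by \eqref{ident}. As $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2 and the upper bound in part 3]
Let $k=\lceil\lambda\rceil$. Replacing $v$ by $e^{-k}$ changes $v$, $h$ and $\rho_*$ by bounded factors, and $k\sim\lambda$. So \eqref{cond} holds for $D_k$, and $w_k=o(v)$. Either $D_k\subset\widehat R$ or $\Lambda(D_k)<w_k$. In both cases,
\[
\Lambda(S\setminus\widehat R)\le\Lambda(S\setminus D_k)+w_k .
\]
Apply Proposition~\ref{prop:miss}, divide by $\Lambda(S)\ge v$ and use \eqref{ident}. This proves part 2.

Now fix $\alpha'\in(0,\alpha)$. Reject all of $\T$ with probability $\alpha-\alpha'$, and otherwise use $\widehat R$ at level $\alpha'$. The FDR is at most $\alpha$, and the FNR is at most $(1-\alpha+\alpha')\min(1,\kappa x^{-\gamma})+o(1)$. Letting $\alpha'\to0$ gives the upper bound in part 3.
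\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}

We will twice use the following signal. For $w\asymp v$ and fixed $\eps>0$, a \emph{plateau of volume $w$} is a function $f_0$ that equals $\rho$ on a cube of volume $w$, vanishes outside the concentric cube of volume $(1+\eps)w$, and in between is affine in the sup-norm distance to the centre. Under \eqref{regime},
\begin{equation}\label{plateau}
\|\nabla f_0\|_q=O(\rho v^{1/q-1/d})=O(Lhv^{-1/d})=o(L).
\end{equation}

\emph{The prior.} Fix $\eps\in(0,1/2)$. Choose $g$ whose ratio in \eqref{kappa} is at least $(1-\eps)\kappa$, and dilate it so that $\|g\|_2=1$. Define $h_1\asymp h$ by $n\rho^2h_1^d=2(1-\eps)\lambda$. In one half of $\T$, place $N\asymp h^{-d}$ translates $g_1,\dots,g_N$ of $\rho g(\cdot/h_1)$ with disjoint supports. Put $S_i=\{g_i\ge\rho\}$, $V=\Lambda(S_i)\asymp h^d$ and $G=\|\nabla g_i\|_q^q$. By scaling and \eqref{ident},
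\begin{equation}\label{ratio}
\frac VG\ge(1-\eps)\kappa\Bigl(\frac{h_1}\rho\Bigr)^q=(1-\eps)^{1+q/d}\,\kappa\Bigl(\frac{\rho_*}\rho\Bigr)^\gamma\frac v{L^q}.
\end{equation}
Let $\theta=(1-\eps)^{2+q/d}\min(1,\kappa x^{-\gamma})$. In the other half of $\T$, place a plateau $f_0$ of volume $(1-\theta+\eps)v$. Draw
\[
f=f_0+\sum_{i=1}^N\xi_ig_i,
\]
where the $\xi_i$ are independent Bernoulli variables with parameter $\eta=\theta v/(NV)\asymp v$. Below, $\P$ and $\E$ refer to the joint law of the signal, the data and the auxiliary variable.

Since $N\eta\asymp v/h^d\to\infty$, we have $V\sum_i\xi_i/v\to\theta$ in probability. By \eqref{ratio}, $G\sum_i\xi_i\le(1-\eps+o_\P(1))L^q$. In view of \eqref{plateau}, there is a constant $C_1$ such that the event
\[
E=\Bigl\{f\in\cF(L),\ \ v\le\Lambda(S_\rho(f))\le(1+2\eps)v,\ \ \Lambda\{f>0\}\le C_1v,\ \ V\sum_i\xi_i\ge(1-\eps)\theta v\Bigr\}
\]
has probability tending to one.

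\emph{Large rejection sets are rare.} Let $R$ have FDR at most $\alpha$ on $\cF(L)$, and fix $C_2>C_1/(1-\alpha)$. On $E$, the inequality $\Lambda(R)>C_2v$ forces $\FDP\ge1-C_1/C_2$. Hence, for every signal satisfying the conditions in $E$,
\begin{equation}\label{large}
\P_f(\Lambda(R)>C_2v)\le\frac\alpha{1-C_1/C_2}.
\end{equation}

\emph{Small rejection sets miss the bumps.} Let
\[
\phi_i=V^{-1}\Lambda(R\cap S_i)\,\ind\{\Lambda(R)\le C_2v\}.
\]
Then $0\le\phi_i\le1$ and $V\sum_i\phi_i\le C_2v$. Because the supports are disjoint, the likelihood ratio of the data given $\xi_i=1$ with respect to the data given $\xi_i=0$ is $\ell_i=\exp(nX(g_i)-n\|g_i\|_2^2/2)$. Given $\xi_i=1$, its logarithm has law $\cN((1-\eps)\lambda,2(1-\eps)\lambda)$. So $\P(\ell_i>v^{-1+\eps/2}\mid\xi_i=1)\to0$. Splitting according to this event, we obtain, uniformly in $i$,
\[
\E[\phi_i\mid\xi_i=1]\le o(1)+v^{-1+\eps/2}\,\E[\phi_i\mid\xi_i=0]\le o(1)+\frac{v^{-1+\eps/2}}{1-\eta}\,\E\phi_i .
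\]
Multiplying by $\eta V$ and summing gives
\begin{equation}\label{found}
\E\Bigl[V\sum_i\xi_i\phi_i\Bigr]\le o(v)+\frac{\eta v^{-1+\eps/2}}{1-\eta}\,C_2v=o(v).
\end{equation}

\emph{Conclusion.} On $E\cap\{\Lambda(R)\le C_2v\}$, we have
\[
\Lambda(S_\rho(f)\setminus R)\ge(1-\eps)\theta v-V\sum_i\xi_i\phi_i .
\]
Divide by $\Lambda(S_\rho(f))\le(1+2\eps)v$, take expectations, and use \eqref{large} and \eqref{found}. The error terms do not depend on $R$, so
\[
\liminf\cM(L,L)\ge\frac{(1-\eps)\theta}{1+2\eps}\Bigl(1-\frac\alpha{1-C_1/C_2}\Bigr).
\]
Letting $C_2\to\infty$ and then $\eps\to0$ completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Both parts involve the finer scale $b_*=h/\Gamma$. By \eqref{scales} and \eqref{ident},
\begin{equation}\label{bstar}
n^2\rho_*^4\,v\,b_*^d=4,\qquad\rho_*v^{1/q}/b_*=L\Gamma .
\end{equation}

\begin{proof}[Proof of part 1]
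The lower bound follows from $\cM(L,\bar L)\ge\cM(L,L)$. For the upper bound, we select a set as if $f\in\cF(L)$ and then check it on independent data.

\emph{Construction.} Let $A=\lfloor\min\{\lambda^a,\log(L\Gamma/\bar L)\}\rfloor$. Then $A\to\infty$, and for every fixed $C$,
\begin{equation}\label{slow}
A^C/\Gamma\le A^C\bar L/(L\Gamma)\to0 .
\end{equation}
We split the observation by the usual Gaussian randomization. With an auxiliary white noise $\widetilde W$, put
\[
X'=X+\{n(A-1)\}^{-1/2}\widetilde W,\qquad X''=X-\{(A-1)/n\}^{1/2}\widetilde W .
\]
These are independent observations of $f$, with $n$ replaced by $n'=(1-1/A)n$ and $n''=n/A$. Compute $D=D(n',L,v,A)$ from $X'$, and let $b,y,\tau,B,B'$ be its parameters. As $n'\sim n$, the relations \eqref{asym} and Proposition~\ref{prop:miss} apply.

Let $D'$ be the union of the cells $c\subset D$ with $b^{-d}X''(\ind_c)\ge\tau/2$. This estimate of $f_c$ has standard deviation at most $\tau\sqrt A/y=o(\tau)$. Thus, given $X'$, a cell of $D$ with $f_c\le\tau/4$ is kept with probability $o(1)$, and one with $f_c>\tau$ is dropped with probability $o(1)$. Both statements are uniform.

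Subdivide the cells into cubes of side $b'\in[A^{10}b_*,2A^{10}b_*]$. This is possible because $b/(A^{10}b_*)\to\infty$ by \eqref{slow}. Let $\tilde f$ be the function of means of $f$ over these cubes, and put
\[
\Delta=\int_D(\tilde f-\bar f)^2,\qquad T=\tau^2\Lambda(D)/A .
\]
Consider the functions that vanish outside $D$, are constant on the small cubes, and have mean zero on each cell. They form a space of dimension $N\le\Lambda(D)/b'^d$, and the orthogonal projection of $f$ onto it is $(\tilde f-\bar f)\ind_D$. For an orthonormal basis $(e_j)$ of this space, let
\[
\widehat\Delta=\sum_{j=1}^NX''(e_j)^2-N/n''.
\]
Given $X'$, this statistic has mean $\Delta$ and variance $4\Delta/n''+2N/n''^2$. Define $R=D'$ if
\begin{equation}\label{accept}
\Lambda(D)\ge v/A,\qquad\Lambda(D')\ge\Lambda(D)/2,\qquad\widehat\Delta\le T,
\end{equation}
and $R=\varnothing$ otherwise.

On the event $E_0=\{\Lambda(D)\ge v/A\}$, relations \eqref{ident}, \eqref{asym} and \eqref{bstar} give
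\[
\frac1{n''T}\le\frac{A^3}{n\tau^2v}=O\Bigl(\frac{A^{2d+3}h^d}{\lambda v}\Bigr)\to0,\qquad
\frac N{(n''T)^2}\le\frac{A^5}{n^2\tau^4vb'^d}=O(A^{5-6d})\to0 .
\]
Chebyshev's inequality then shows that, on $E_0$ and uniformly in $f$ and $X'$,
\begin{equation}\label{cheb}
\begin{aligned}
\P_f(\widehat\Delta\le T\mid X')&=o(1)&&\text{if }\Delta\ge2T,\\
\P_f(\widehat\Delta>T\mid X')&=o(1)&&\text{if }\Delta\le T/2 .
\end{aligned}
\end{equation}

\emph{False discoveries.} Let $f\in\cF(\bar L)$. Condition on $X'$ and assume $E_0$, since otherwise $R$ is empty. If $\Delta\ge2T$, then $R$ is empty with probability $1-o(1)$. Suppose that $\Delta<2T$. Every point of $D'\cap\cH_0(f)$ lies in one of the three sets
\[
D'\cap\{\bar f\le\tau/4\},\qquad D\cap\{|\tilde f-\bar f|>\tau/8\},\qquad\{|f-\tilde f|>\tau/8\}.
\]
The first has conditional expected volume $o(\Lambda(D))$. The second has volume at most $64\Delta/\tau^2\le128\Lambda(D)/A$. By \eqref{poinc}, \eqref{bstar} and \eqref{slow}, the third has volume at most
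\[
(8d\,b'\bar L/\tau)^q=O\bigl(v\{A^{10+d}\bar L/(L\Gamma)\}^q\bigr)=o(v/A).
\]
When $R$ is non-empty, $\Lambda(R)\ge\Lambda(D)/2\ge v/(2A)$. Hence $\FDR(R,f)\to0$ uniformly on $\cF(\bar L)$.

\emph{Power.} Let $f\in\cF(L)$ and $S=S_\rho(f)$. Since $q\ge2$, H\"older's inequality, \eqref{poinc} and Proposition~\ref{prop:false} give, on $E_0$,
\[
\Delta\le\int_D(f-\bar f)^2\le\Lambda(D)^{1-2/q}(d\,bL)^2\le\tau^2\Lambda(D)\Bigl(\frac{AB}v\Bigr)^{2/q}\le d^2A^{-3}\tau^2\Lambda(D).
\]
This is eventually at most $T/2$. Proposition~\ref{prop:false} also gives
\[
\E_f\Bigl[\frac{\Lambda(D\setminus D')}{\Lambda(D)}\ind_{E_0}\Bigr]\le\frac{AB'}v+o(1)=o(1).
\]
By \eqref{cheb} and Markov's inequality, the probability that $E_0$ holds and \eqref{accept} fails tends to zero. If $E_0$ fails, then $\Lambda(S)\le\Lambda(S\setminus D)+v/A$. Finally, $\rho>2\tau$ eventually, so $S\cap\{\bar f\le\tau\}$ has volume at most $B$. Therefore $\E_f\Lambda(S\cap(D\setminus D'))\le B+o(\Lambda(S))$. Together these bounds yield
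\[
\E_f\Lambda(S\setminus R)\le\E_f\Lambda(S\setminus D)+o(v+\Lambda(S)).
\]
By Proposition~\ref{prop:miss}, $\FNR(R,f)\le\min(1,\kappa x^{-\gamma})+o(1)$, uniformly when $\Lambda(S)\ge v$. Rejecting everything with probability $\alpha-\alpha'$, and letting $\alpha'\to0$ as before, supplies the factor $1-\alpha$.
\end{proof}

\begin{proof}[Proof of part 2]
Rejecting everything with probability $\alpha$ shows that $\cM(L,\bar L)\le1-\alpha$. For the converse, fix a small $\eps>0$ and let $f_0$ be a plateau of volume $v$. By \eqref{plateau}, $f_0\in\cF(L)$ eventually.

Divide the cube $\{f_0=\rho\}$ into $N=v/b'^d$ cubes of side $b'\sim b_*(L\Gamma/\bar L)^{1/2}$. Note that $N\to\infty$. Let $\psi:[0,1]^d\to[0,1]$ be Lipschitz, vanish on the boundary, and equal $1$ on a set of volume $1-\eps$. Let $\psi_i$ be its rescaled copy on the $i$th cube. Put
\[
f_\xi=f_0+\rho\sum_{i=1}^N\xi_i\psi_i,
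\]
where the $\xi_i$ are independent, equal to $-1$ with probability $1-\eps$ and to $(1-\eps)/\eps$ otherwise. They have mean zero. By \eqref{bstar}, uniformly in $\xi$,
\[
\|\nabla f_\xi\|_q\le o(L)+O(\rho v^{1/q}/b')=O\bigl((L\Gamma\bar L)^{1/2}\bigr)=o(\bar L).
\]
So $f_\xi\in\cF(\bar L)$ eventually. Moreover $f_\xi=0$ on $\{\psi_i=1\}$ whenever $\xi_i=-1$. By the law of large numbers, $\Lambda\{f_\xi>0\}\le4\eps v$ with probability tending to one.

Let $R$ have FDR at most $\alpha$ on $\cF(\bar L)$, and let $\bar\P$ be the mixture of the laws $\P_{f_\xi}$. The argument for \eqref{large} gives
\begin{equation}\label{mix}
\bar\P(\Lambda(R)\ge\sqrt\eps\,v)\le\frac\alpha{1-4\sqrt\eps}+o(1).
\end{equation}
Write $u=n\rho^2\|\psi_i\|_2^2\le n\rho^2b'^d$, and let $\xi_1'$ be an independent copy of $\xi_1$. The product $\xi_1\xi_1'$ is centred and bounded by $\eps^{-2}$. By Hoeffding's lemma,
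\[
1+\chi^2(\bar\P,\P_{f_0})=\bigl(\E e^{u\xi_1\xi_1'}\bigr)^N\le\exp\Bigl(\frac{Nu^2}{2\eps^4}\Bigr).
\]
Here $Nu^2\le n^2\rho^4vb'^d=O((b'/b_*)^d)\to0$. So \eqref{mix} also holds under $\P_{f_0}$, and
\[
\FNR(R,f_0)\ge(1-\sqrt\eps)\Bigl(1-\frac\alpha{1-4\sqrt\eps}\Bigr)-o(1).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Single hypotheses and volume}

The contrast between Theorems~\ref{thm:p} and~\ref{thm:main} has a simple source. A test at $t$ must guard against a signal that spends its whole gradient budget next to $t$. A bound on the false volume can use the fact that one budget has to serve all points at once. A rejection by $\widehat R$ should be read accordingly: the guarantee concerns the rejected region as a whole, and says nothing about a point chosen in advance.

\subsection{Limitations and open questions}

The FDR bound for $\widehat R$ holds for every $n$, but our positive results on power are asymptotic. The tuning was chosen to keep the proofs short, and the error terms decay slowly. We make no claim about performance at moderate sample sizes.

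The exact risk for fixed $v$ is not determined here, nor is the behaviour when $\bar L\asymp L\Gamma$. For $q<2$, Theorem~\ref{thm:adapt} only bounds from above the factor by which $L$ can be overstated. Our quadratic check can then be disturbed by tall narrow peaks of the signal, and we do not know whether $\Gamma$ remains the right order. Finally, the proof of Lemma~\ref{lem:loc} truncates the signal, so constraints on higher derivatives would need a different argument.

\section*{Appendix: proof of the localization lemma}

We apply \eqref{kappa} to a cut-off version of $f$ and average over translations of the cut-off. The averaging device goes back at least to Lieb \cite{Lieb}.

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Rescale values by $\rho$ and space by $(J/\rho^2)^{1/d}$. We may then assume that $\rho=J=1$ and $s\ge s_0$, on a torus of side larger than $2s$. Let $U$ be the set to be bounded. Fix $\delta\in(0,1/2)$ and put
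\[
g=\frac{((f\wedge1)-\delta)_+}{1-\delta},\qquad r=(2/\delta^2)^{1/d}.
\]
Then $0\le g\le f_+\wedge1$, $g=1$ on $U$, and $|\nabla g|\le|\nabla f|/(1-\delta)$ almost everywhere. Assume $s\ge r$.

Let $Q$ be an axis-parallel cube of side $s$ that meets $U$. It is contained in $t+[-s,s]^d$ for some $t\in U$, so $\int_Q(f_+\wedge1)^2\le1$. Consequently,
\[
\int_Qg^2\le1,\qquad\Lambda(Q\cap\{g>0\})\le\delta^{-2}=r^d/2 .
\]
Partition $Q$ into congruent cubes $c$ with side in $[r,2r]$. The function $g$ vanishes on at least half of each, so its mean satisfies $g_c^q\Lambda(c)\le2\|g-g_c\|_{L^q(c)}^q$. By \eqref{poinc},
\[
\|g\|_{L^q(c)}\le3\|g-g_c\|_{L^q(c)}\le6d\,r\,\|\nabla g\|_{L^q(c)}.
\]
Summing $q$th powers gives $\|g\|_{L^q(Q)}\le6d\,r\,\|\nabla g\|_{L^q(Q)}$.

Let $\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/(\delta s)\}$. It equals $1$ on the concentric cube $Q^\circ$ of side $(1-2\delta)s$. Regard $\chi g$ as a compactly supported function on $\R^d$. It equals $1$ on $U\cap Q^\circ$, and
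\[
\|\chi g\|_2\le1,\qquad\|\nabla(\chi g)\|_q\le\Bigl(1+\frac{6d\,r}{\delta s}\Bigr)\|\nabla g\|_{L^q(Q)}.
\]
The definition \eqref{kappa} now gives
\[
\Lambda(U\cap Q^\circ)\le\kappa\Bigl(1+\frac{6d\,r}{\delta s}\Bigr)^q(1-\delta)^{-q}\int_Q|\nabla f|^q .
\]
This is trivially true as well when $Q$ does not meet $U$. Integrating over the centre of $Q$ and dividing by $s^d$, we obtain
\[
(1-2\delta)^d\Lambda(U)\le\kappa\Bigl(1+\frac{6d\,r}{\delta s}\Bigr)^q(1-\delta)^{-q}\|\nabla f\|_q^q .
\]
It remains to choose $\delta$ small and then $s_0$ large, in terms of $\eps$, $d$ and $q$.
\end{proof}

\end{document}
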